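# Independent Learning and Sparse Equilibrium Computation in Two-Player Markov Games in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Golowich and Kakade proved that no-regret learning in Markov games is PPAD-hard for three players, and for two players confined to Markov policies. They asked whether it stays hard for two players with history-dependent policies. We answer this question for games with *diffuse* transitions, in which no single next state has more than inverse-polynomial probability. Every game becomes diffuse when logarithmically many payoff-irrelevant random bits are appended to its state, and both lower bounds survive this change. We keep their observation model, in which a player never sees the opponent's actions. For diffuse two-player games of size $n$, we show that:

1. A deterministic algorithm running in time $\exp(O(\log^5(n/\epsilon)))$ finds a sequence of product policies with average regret at most $\epsilon$ against all history-dependent deviations. The problem is therefore not PPAD-hard at any inverse-polynomial accuracy, unless PPAD has quasi-polynomial algorithms.
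2. When the game is unknown, two independent learners with bandit feedback reach this regret in quasi-polynomially many episodes.

The lower bounds rely on a deviator who infers which policy in the sequence is being played. Our construction makes this inference cost more than it earns.

## 1 Introduction

In multi-agent reinforcement learning, several agents act in a common environment, usually modeled as a Markov game. One would like every agent to have small regret when all of them learn independently, since their average play is then an approximate coarse correlated equilibrium (CCE). In normal-form games this is easy to achieve.

Foster, Golowich and Kakade [FGK23] showed that Markov games are different. Independent play for $T$ episodes produces a uniform mixture of $T$ product policies, and they call the problem of finding a CCE of this form SparseCCE. They prove it PPAD-hard at inverse-polynomial accuracy, even for $T=\exp(n^{\Omega(1)})$, in two cases: two players with Markov policies, and three players with arbitrary policies (under randomized reductions). In both cases a deviator watches the start of an episode and learns which of the $T$ policies is in use.

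### 1.1 The two-player case

The remaining case is posed at the end of [FGK23, Section 4].

**Problem 1.1.** *Is SparseCCE hard for two players who may use history-dependent policies?*

**Challenges.** Two players can threaten each other, and Littman and Stone [LS05] used threats to compute Nash equilibria of repeated games. But a threat works only if deviations are noticed. In the model of [FGK23], a player sees the states and its own rewards, and nothing else. What it learns may be noisy and may depend on its own action. An informative action can be too expensive for honest play and still be worth its price to a deviator. Moreover, a single step may decide the whole episode.

**Earlier work.** V-learning [JLWY21] finds a CCE efficiently, but that CCE is not sparse. Erez et al. [ELS+22] bound regret against Markov deviations only. Yorulmaz, Aydın and Başar [YAB26] handle all deviations in $(n/\epsilon)^{O(H)}$ episodes, where $H$ is the horizon. Chen et al. [CDF+26] compute $O(1/\epsilon)$-sparse CCE of two-player extensive-form games in time polynomial in the game tree, whose size here is exponential in $H$. The extensions of the lower bound to extensive-form games [AKSZ24, PR24a] use three players.

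### 1.2 Our contributions

We answer Problem 1.1 for games whose transition probabilities are all small.

**Theorem 1.2** (Informal version of Theorem 3.1). *Given a diffuse two-player Markov game, one can compute a sequence of product policies with average regret at most $\epsilon$ in deterministic time $\exp(\mathrm{polylog}(n/\epsilon))$.*

No assumption is made on the rewards or on how much the players can infer about each other. Diffuse games include all games with a public randomization device, a customary assumption in the theory of repeated games [FM86]. The lower bounds of [FGK23] also hold for diffuse games (Section 5.1). On this class, then, both the third player in one lower bound and the Markov restriction in the other are needed for PPAD-hardness, unless PPAD has quasi-polynomial algorithms.

**Theorem 1.3** (Informal version of Theorem 4.1). *Two learners who do not know the game, and who see only their own trajectories, can attain the same guarantee.*

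These results have two limits. The running time is quasi-polynomial rather than polynomial, and Problem 1.1 remains open for games that are not diffuse.

**Proof techniques.** We split the index of the policy into a hierarchy of secrets. A deviator can learn the secret at level $j$, but loses reward proportional to $2^j$ in doing so. It can recover only a fraction of that loss before the opponent notices. The main step is to construct, for any one-step game and any signal structure, a distribution with such a hierarchy of prices (Lemma B.1).

Several ingredients come from earlier work. Answering a proposed deviation by playing it is the idea of Hart and Schmeidler [HS89]. Trees of nested learners appear in the swap-regret algorithms of [DDFG24, PR24b]. Statistical review followed by punishment goes back to Radner [Rad85], and our test is that of Page [Pag54]. Rahman [Rah12] uses secret randomization to check on a player.

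### 1.3 Organization

Section 2 gives the model. Sections 3 and 4 state the results, and Section 5 discusses them. Proofs are in the appendices.

**Notation.** The opponent of player $i$ is $-i$, and $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$. Functions of actions are extended multilinearly to mixed actions. Throughout, $\epsilon\in(0,1/2)$ and $\ell=\log_2(n/\epsilon)$.

## 2 Preliminaries

### 2.1 Markov games

A two-player Markov game $\mathcal G$ has states $\mathcal S$, horizon $H$, action sets $\mathcal A_1,\mathcal A_2$, an initial distribution, kernels $\mathbb P_h(\cdot\mid s,\mathbf a)$, and deterministic rewards $R_{i,h}(s,\mathbf a)\in[-1/H,1/H]$. The last kernel $\mathbb P_H$ plays no role, and we take it to be a fixed distribution. Let $n\ge2$ bound $|\mathcal S|$, $|\mathcal A_i|$, $H$, and the bit length of each reward and probability.

After step $h$, player $i$ sees only its *signal* $z_i=(r_{i,h},s_{h+1})$. A policy maps the player's own past states, actions and rewards, together with the current state, to a mixed action. We write $V_i^\sigma$ for the expected total reward of player $i$ under a product policy $\sigma$.

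### 2.2 Regret and sparse equilibria

The regret of player $i$ on $\sigma^{(1)},\dots,\sigma^{(T)}$ is
$$\mathrm{Reg}_{i,T}=\max_{\sigma_i'}\sum_{t=1}^T\Big(V_i^{\sigma_i'\times\sigma_{-i}^{(t)}}-V_i^{\sigma^{(t)}}\Big),$$
where $\sigma_i'$ ranges over all policies.

**Definition 2.1** ([FGK23]). The $(T,\epsilon,N)$-SparseCCE problem asks for $T$ product policies, each computed by circuits of size $N$, with $\mathrm{Reg}_{i,T}\le\epsilon T$ for both players. Equivalently, their uniform mixture is an $\epsilon$-CCE.

### 2.3 Threats

Let $v_{i,h}(s)$ be the value of the zero-sum game from $(h,s)$ in which $-i$ minimizes the reward of $i$. Backward induction gives a Markov *punishment* policy for $-i$ that holds every policy of $i$ to this value. It also gives a *safe* mixed action $x_i^\star$ at each $(h,s)$, which guarantees $\mathbb E[r_{i,h}+v_{i,h+1}(s_{h+1})]\ge v_{i,h}(s)$ against every action of $-i$.

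### 2.4 Diffuse games

**Definition 2.2.** A game is *$\delta$-diffuse* if $\mathbb P_h(s'\mid s,\mathbf a)\le\delta$ for all $h<H$ and all $s,\mathbf a,s'$.

The *$k$-fold split* of $\mathcal G$ has states $\mathcal S\times[k]$. Its second coordinate is redrawn uniformly at every step and affects neither rewards nor transitions. The split of any game is $1/k$-diffuse.

## 3 Upper bound for known games

### 3.1 Main result

**Theorem 3.1.** *There are a constant $c$ and a deterministic algorithm with the following guarantee. Given $\epsilon$ and an $(\epsilon/(H\ell))^c$-diffuse two-player Markov game, it solves $(T,\epsilon,N)$-SparseCCE, where $T$, $N$ and the running time are at most $\exp(O(\ell^5))$.*

The algorithm is deterministic, so each player can run it separately and play $\sigma_i^{(t)}$ in episode $t$.

**Corollary 3.2.** *The conclusion of Theorem 3.1 holds for the $k$-fold split of every two-player Markov game, for some $k=(H\ell/\epsilon)^{O(1)}$. At inverse-polynomial accuracy, SparseCCE on these games with $T,N=\exp(O(\ell^5))$ is not PPAD-hard, unless every problem in PPAD can be solved in quasi-polynomial time.*

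### 3.2 Proof overview

**Tables.** The index $t$ is a list of short seeds. A pseudorandom generator expands each seed into a *table* with one entry per step. At each step, tables $0,\dots,J$ select a path in a tree, and the players use the mixed actions at its leaf. Future entries of a table look uniform to a deviator until it has gathered about $\ell$ units of statistical evidence on that table.

**Prices.** We build the tree with nested online learners. At depth $j$, a learner receives a bonus of order $2^j$ for seeing the opponent differ from the node's reference action. It pays a larger penalty for being seen to differ from its own. Because of the bonus, a deviator loses reward in proportion to the evidence it gathers. Because of the penalty, a deviator who knows the node can profit mainly by behaving in visibly unusual ways, which the opponent tests for. The penalties pay for the bonuses.

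The root needs a separate argument, since it must give no regret at all while still charging for information. We show that for any two candidate reference points, one of them can be beaten by a margin proportional to their distance. A recursive search then finds a suitable reference.

**Phases.** An informed deviator retains a small gain at each step, which could add up over a long episode. We therefore divide the episode into phases with fresh seeds. In each phase a player has an *allowance*, a bound on what it can gain from then on. Losses already suffered by a deviator pay for larger allowances later. After $O(\ell)$ phases, one allowance exceeds the range of the rewards. That player's incentives no longer matter, and the other player best responds.

**Steering.** A deviator who knows a table could steer toward states where the next entry favors it. We mask each entry with a string that depends on the state. In a diffuse game, this luck then averages out under every action. This is the only use of diffuseness.

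## 4 Unknown games

Suppose now that each player knows only its own index, $\epsilon$, $n$, $H$, and the sets $\mathcal S,\mathcal A_1,\mathcal A_2$. It observes its own trajectory in each episode.

**Theorem 4.1.** *There are a constant $c'$ and deterministic learning algorithms for the two players with the following guarantee. In every $(\epsilon/(H\ell))^{c'}$-diffuse game, with probability at least $1-\epsilon$, both players have $\mathrm{Reg}_{i,T}\le\epsilon T$ for all $T\ge T_0$. Both $T_0$ and the computation per episode are $\exp(O(\ell^5))$.*

The players first estimate the transitions from the states they both see. A player whose signals depend on the opponent can then receive the opponent's reward table through play. A player whose signals do not depend on the opponent faces a single-agent problem.

## 5 Discussion and interpretation

### 5.1 Comparison to the lower bounds

Both computational reductions of [FGK23] apply to the splits of their hard games. In the proof of their Theorem 3.2, the deviator adds the new state coordinate to the context of its density estimator, and the reduction inspects every copy of the state. In the proof of their Theorem 4.3, the context already contains the states, and the reduction draws the new coordinate itself when it simulates an episode. Splitting increases the size polynomially.

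Our policies avoid the first lower bound because they test and punish, which requires memory. They avoid the second because one player can compute and carry out a punishment alone. With three players, computing threats is itself hard [BCI+08].

### 5.2 Public versus shared randomness

It is observed in [FGK23] that unlimited shared randomness makes the problem easy. That randomness is hidden from the deviator. The extra coordinate of a split game is seen by everyone, and the deviations in our regret bound may depend on it. It creates no secret correlation: with $T=1$, the problem on split games still amounts to finding a Nash equilibrium.

### 5.3 Open questions

Can the running time be made polynomial? Can diffuseness be removed? For the second question, it would be natural to seek a version of Lemma B.1 in which all leaves give nearly the same payoffs. We do not know how to obtain one.

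## A Additional preliminaries

### A.1 Triangular discrimination

For distributions on a finite set, let
$$\chi(P,Q)=\frac12\sum_z\frac{(P(z)-Q(z))^2}{P(z)+Q(z)},$$
with $0/0=0$. This function lies in $[0,1]$, is jointly convex, and is $O(1)$-Lipschitz in total variation. Its square root is a metric [LeC86].

**Lemma A.1.**

(a) *If $P_s=sP+(1-s)Q$ and $s,s'\in[0,1]$, then $\chi(P_s,P_{s'})\ge\frac12(s-s')^2\chi(P,Q)$.*

(b) *For $|\psi|\le\frac12$, let $\zeta_\psi=\psi-\mathbb E_Q[\psi+\psi^2]$. Then $\zeta_\psi\in[-2,1]$, $\mathbb E_Qe^{\zeta_\psi}\le1$, and $\chi(P,Q)\le2\max_\psi\mathbb E_P\zeta_\psi$.*

(c) *If $P\le n^3Q$ and $\theta=1/(3\ln n)$, then $\mathbb E_P(P/Q)^\theta\le1+18\chi(P,Q)$.*

*Proof.* Part (a) follows from $P_s+P_{s'}\le2(P+Q)$.

In (b), the moment bound follows from $e^\psi\le1+\psi+\psi^2$. The choice $\psi=(P-Q)/(2(P+Q))$ has $\mathbb E_P\psi-\mathbb E_Q\psi=\chi$ and $\mathbb E_Q\psi^2\le\chi/2$.

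For (c), let $r=P/Q$ and $f(r)=r^{1+\theta}-1-(1+\theta)(r-1)$, so that $\mathbb E_Pr^\theta=1+\mathbb E_Qf(r)$. For $r\le3$, concavity of $r^\theta$ gives $f(r)\le(r-1)^2$. For $3\le r\le n^3$, we have $f(r)\le3r$. In both cases $f(r)\le9(r-1)^2/(r+1)$, whose mean under $Q$ is $18\chi$. ∎

### A.2 Two cited results

**Online learning** [Zin03]. For any $R$ concave $G$-Lipschitz functions on a convex set of diameter $O(1)$, possibly chosen after seeing the iterates, online gradient ascent has average regret $O(G/\sqrt R)$. "Learner" below means this algorithm, with iterates kept to $O(\ell)$ bits.

**Nisan's generator** [Nis92]. For all $b,H,w,\epsilon'$, there is a polynomial-time map from seeds of length $O((b+\log(wH/\epsilon'))\log 2H)$ to sequences of $H$ words of $b$ bits. No read-once branching program of width $w$, reading one word at a time, distinguishes its output from uniform with advantage above $\epsilon'$. By averaging, this extends to randomized programs with outputs in $[-1,1]$, with error $2\epsilon'$.

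## B The one-step problem

Fix a step and a state. Let $P_i(\mathbf a)$ be the law of the signal of player $i$ under the joint action $\mathbf a$. For $y,y'\in\Delta(\mathcal A_i)$ and a nonnegative vector $w$ on $\mathcal A_{-i}$, define
$$D_i(y,y'\mid w)=\sum_{b\in\mathcal A_{-i}}w(b)\,\chi\big(P_{-i}(y,b),P_{-i}(y',b)\big).$$
This measures how well an opponent playing $w$ can tell $y$ from $y'$. It is linear in $w$ and convex in $(y,y')$, and its square root satisfies the triangle inequality.

A *tree* is a complete $R$-ary tree of depth $J+1$, with a pair of mixed actions at every node and a number $e\ge0$ at every leaf. For a given leaf, $c^j$ denotes the pair at its ancestor of depth $j$, and $x=c^{J+1}$ is the pair that is played. We write $\mathbb E$ for the average over all leaves and $\mathbb E_v$ for the average over leaves below $v$. Given payoff matrices $U_1,U_2$, define at each leaf the linear functions
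$$\rho_i(y)=U_i(y,x_{-i})-U_i(x),\qquad I_i^j(y)=D_{-i}(x_{-i},c^j_{-i}\mid y).$$
The first is the gain from deviating to $y$. The second is the evidence that $y$ gathers about the path below depth $j$.

There are four *moves*, called $\mathrm{shift}_1,\mathrm{shift}_2,\mathrm{test}_1,\mathrm{test}_2$, which will end a phase in Appendix C. Here they enter only through the numbers $\xi_i(\mathrm{shift}_{-i})=64$ and $\xi_i(\tau)=-\frac12$ for the other three moves $\tau$.

**Lemma B.1.** *There is an absolute constant $C$ with the following property. Suppose $J\ge1$, $J+\log(1/\eta)=O(\ell)$, and $|U_i|\le2^J$. Let $\kappa\in\{0,1,2\}$ and mixed actions $x_1^\star,x_2^\star$ be given. In time $\exp(O(\ell^2))$ one can compute a tree, with $R=2^{O(\ell)}$ a power of two and $e=O(2^J)$, and a number $q_\tau\ge0$ for each move. If $\kappa\ne0$, both tests have $q_\tau=0$. For each $i$ and all $y\in\Delta(\mathcal A_i)$:*

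(a) *If $\kappa\ne i$, then $\mathbb E\big[\rho_i(y)+\sum_{k=0}^J2^kI_i^k(y)\big]+\sum_\tau q_\tau\xi_i(\tau)\le6\eta$. If $\kappa=i$, then $\mathbb E\rho_i(x_i^\star)+\sum_\tau q_\tau\xi_i(\tau)\le6\eta$.*

(b) $q_{\mathrm{test}_i}\le C\,\mathbb E D_i(y,x_i\mid x_{-i})$.

(c) *For each node $v$ of depth $j\in\{1,\dots,J\}$,*
$$\mathbb E_v\Big[\rho_i(y)+\sum_{k=j}^J2^kI_i^k(y)-e\Big]\le C2^j\,\mathbb E_vD_i(y,x_i\mid x_{-i})+\eta.$$

(d) $\mathbb E[e]\le C\sum_\tau q_\tau$.

We use the constants
$$\lambda_0=\tfrac1{512},\quad\gamma=\tfrac{\lambda_0}{20},\quad c_0=\tfrac{\lambda_0^5}{32},\quad K=\tfrac{20}{\gamma c_0},\quad C_0=36\gamma K,\quad C=\max\{4K,2C_0,64/\gamma\}.$$

### B.1 Below the root

A *block* is a subtree rooted at depth 1. At each leaf of a block, put
$$M_i=\sum_{k=1}^J2^kD_i(x_i,c_i^k\mid x_{-i}),\qquad\Psi_i(y)=\sum_{k=1}^J2^{k+1}I_i^k(y).$$
Note that $\Psi_i(x_i)=2M_{-i}$.

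**Lemma B.2.** *Let $m$ be a pair of mixed actions. Let $\phi_i\ge0$ be convex and $O(1)$-Lipschitz in total variation, with $\phi_i(m_i)=0$. One can build a block with $c^1=m$ that satisfies (c) for*
$$e=K(M_1+M_2)+\|\phi_1\|_\infty+\|\phi_2\|_\infty.$$
*Moreover, let $X=\mathbb E[M_1+M_2+(\phi_1(x_1)+\phi_2(x_2))/K]$, averaged over the block. For all weights $\lambda_1,\lambda_2\ge\lambda_0$ with sum 1,*
$$\sum_i\lambda_i\,\mathbb E[\rho_i(m_i)+\Psi_i(m_i)]\le-10\gamma KX+\eta.\tag{1}$$

*Proof.* For $1\le j\le J$, define at each leaf the concave function
$$F_i^j(y)=U_i(y,x_{-i})+\Psi_i(y)-\phi_i(y)-K\sum_{k=1}^j2^kD_i(y,c_i^k\mid x_{-i}).$$
At a node $v$ of depth $j$, each player runs a new learner for $R$ rounds. In each round the two iterates label a new child. We build the child's subtree recursively and give the learner of player $i$ the average of $F_i^j$ over that subtree. For a suitable $R=2^{O(\ell)}$,
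$$\mathbb E_vF_i^j(y)\le\mathbb E_vF_i^j(c_i^{j+1})+\eta/J\quad\text{for all }y.$$
If $j<J$, then $F_i^j(c_i^{j+1})=F_i^{j+1}(c_i^{j+1})$, and $c_i^{j+1}$ is constant below each child. We may therefore apply the same bound at the children. Continuing down to the leaves gives $\mathbb E_vF_i^j(y)\le\mathbb E_vF_i^J(x_i)+\eta$, that is,
$$\mathbb E_v[\rho_i(y)+\Psi_i(y)]\le\phi_i(y)+\mathbb E_v\Big[K\sum_{k=1}^j2^kD_i(y,c_i^k\mid x_{-i})+2M_{-i}-KM_i-\phi_i(x_i)\Big]+\eta.$$
By the triangle inequality, the first term in the right-hand bracket is at most $4K2^jD_i(y,x_i\mid x_{-i})+2KM_i$. This gives (c).

For (1), take $j=1$ and $y=m_i$, so that this term and $\phi_i(y)$ vanish. Then sum with weights $\lambda_i$ and use $K\lambda_0-2\ge K\lambda_0/2=10\gamma K$. ∎

### B.2 Comparing two deviations

A *challenge* is a distribution $p$ on the disjoint union $\mathcal A_1\sqcup\mathcal A_2$. We write $p=(\lambda_1y_1,\lambda_2y_2)$ with $y_i\in\Delta(\mathcal A_i)$, and call $p$ *balanced* if both $\lambda_i\ge\lambda_0$. For balanced $p,p'$, let
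$$d(p,p')=\sum_iD_i(y_i,y_i'\mid y_{-i}+y_{-i}')\in[0,4].$$

An *offer* $\mathcal O$ is a list of four blocks and two numbers $t_1,t_2\ge0$, such that $\mathbb ED_i(y,x_i\mid x_{-i})\ge t_i$ for all $y$. Here $\mathbb E$ averages over the four blocks. Define
$$\mathrm{cost}(p,\mathcal O)=\sum_i\lambda_i\mathbb E[\rho_i(y_i)+\Psi_i(y_i)]+\gamma\mathbb E[e]+4\sum_i\mathbb ED_i(c_i^1,y_i\mid y_{-i})-C_0(t_1+t_2).$$

**Lemma B.3.** *For balanced $p,p'$, one can build offers $\mathcal O,\mathcal O'$ with*
$$\mathrm{cost}(p,\mathcal O)+\mathrm{cost}(p',\mathcal O')\le-16\,d(p,p')+2\eta.$$

*Proof.* Write $d=d(p,p')$. Let $m$ and $m'$ be the pairs of mixed actions in the balanced challenges $(3p+p')/4$ and $(p+3p')/4$. Both $m_i$ and $m_i'$ lie on the segment from $y_i$ to $y_i'$, and both dominate $w_i=\lambda_0(y_i+y_i')/4$ coordinatewise. Their weights on $y_i$ differ by
$$\frac{8\lambda_i\lambda_i'}{(3\lambda_i+\lambda_i')(\lambda_i+3\lambda_i')}\ge\frac{\lambda_0^2}2.$$
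Lemma A.1(a) therefore gives
$$d_0:=\sum_iD_i(m_i,m_i'\mid w_{-i})\ge c_0d.$$

We penalize a player for dropping the actions that distinguish $m$ from $m'$:
$$\phi_i(y)=K\,D_{-i}\big(m_{-i},m_{-i}'\mid(w_i-y)_+\big).$$
This function is convex and vanishes at $m_i$ and $m_i'$, and $\|\phi_1\|_\infty+\|\phi_2\|_\infty\le Kd_0$. Apply Lemma B.2 at $m$ and at $m'$ to obtain blocks $\mathcal B,\mathcal B'$ with quantities $X,X'$.

Let $\mathcal O=(\mathcal B,\mathcal B,\mathcal B,\mathcal B')$ and $\mathcal O'=(\mathcal B,\mathcal B',\mathcal B',\mathcal B')$. Let $x,x'$ be the pairs at independent uniform leaves of $\mathcal B,\mathcal B'$, and let $\wedge$ denote the coordinatewise minimum. In both offers set
$$t_i=\tfrac18\,\mathbb ED_i(x_i,x_i'\mid x_{-i}\wedge x_{-i}').$$
These are valid offers by the triangle inequality, since each block has weight at least $1/4$.

Now use $w_{-i}\le x_{-i}\wedge x_{-i}'+(w_{-i}-x_{-i})_+ +(w_{-i}-x_{-i}')_+$ in the definition of $d_0$. The last two parts contribute $(\phi_{-i}(x_{-i})+\phi_{-i}(x_{-i}'))/K$. On the first part, apply the triangle inequality along $m_i,x_i,x_i',m_i'$. Taking expectations,
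$$d_0\le3(X+X')+24(t_1+t_2).\tag{2}$$

Finally, add the two costs. The first term of the cost is linear in the challenge. The first terms thus regroup as $(3p+p')/4$ evaluated on $\mathcal B$ plus $(p+3p')/4$ evaluated on $\mathcal B'$. By (1), their sum is at most $-10\gamma K(X+X')+2\eta$. The second terms sum to at most $\gamma K(X+X'+2d_0)$. The third terms sum to at most $4d$, by convexity. Since $20d\le\gamma Kd_0$,
$$\mathrm{cost}(p,\mathcal O)+\mathrm{cost}(p',\mathcal O')+16d\le-9\gamma K(X+X')+3\gamma Kd_0-2C_0(t_1+t_2)+2\eta.$$
By (2), the right side is at most $2\eta$. ∎

### B.3 Proof of Lemma B.1

**The root learner.** Fix a pair $c^0$ for the root, and run a learner on challenges for $R/4$ rounds. We answer each challenge $p$ with an offer and numbers $q_\tau$. The learner receives the payoff vector
$$G(a)=\mathbb E\big[\rho_i(a)+\Psi_i(a)+2D_{-i}(c^1_{-i},c^0_{-i}\mid a)\big]+\sum_\tau q_\tau\xi_i(\tau),\qquad a\in\mathcal A_i.$$
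Call the answer *good* if
$$\langle p,G\rangle\le5\eta,\qquad q_{\mathrm{test}_i}\le2C_0t_i\ \text{ for both } i,\qquad\sum_\tau q_\tau\ge\gamma\mathbb E[e]/64.$$

Suppose every answer is good. Attach all $R$ blocks to the root, and average the numbers $q_\tau$. The entries of $G$ will be $O(2^J)$, so the regret bound makes each coordinate of the average of $G$ at most $6\eta$. Since $I_i^0(y)\le2I_i^1(y)+2D_{-i}(c^1_{-i},c^0_{-i}\mid y)$, this gives (a). The other two conditions give (b) and (d), and Lemma B.2 gives (c). It remains to find good answers.

**Unbalanced challenges.** If $\lambda_{-i}<\lambda_0$, then
$$\lambda_1\xi_1(\mathrm{shift}_i)+\lambda_2\xi_2(\mathrm{shift}_i)<-\tfrac14.$$
Use four copies of the block with $m=c^0$ and $\phi=0$, and set $t_1=t_2=0$. Let $q_{\mathrm{shift}_i}$ be a large constant times $2^J$, and let the other $q_\tau$ be zero. This answer is good.

**Balanced challenges.** Here we always take $q_{\mathrm{test}_i}=2C_0t_i$, $q_{\mathrm{shift}_1}=\gamma\mathbb E[e]/64$, and $q_{\mathrm{shift}_2}=0$. The moves then contribute at most $\gamma\mathbb E[e]-C_0(t_1+t_2)$ to $\langle p,G\rangle$.

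*Case $\kappa\ne0$.* By symmetry, let $\kappa=2$. Set $c_2^0=x_2^\star$ and restrict the learner to challenges with $y_2=x_2^\star$. On $\mathcal A_2$, omit the $D$-term from $G$, since (a) does not need it. Answer $p$ with four copies of the block with $m=(y_1,x_2^\star)$ and $\phi=0$, and set $t_1=t_2=0$. The $D$-term vanishes on $\mathcal A_1$, so (1) gives $\langle p,G\rangle\le-9\gamma KX+\eta\le\eta$.

*Case $\kappa=0$.* Let $c^0$ be the pair of mixed actions in a balanced challenge $p^0$. The triangle inequality through $y_{-i}$ gives
$$\langle p,G\rangle\le\mathrm{cost}(p,\mathcal O)+4\,d(p,p^0).\tag{3}$$
We choose $p^0$ by a recursive procedure $\mathrm{Search}(p^0,r)$. It either completes a tree, which ends the whole computation, or returns an offer with $\mathrm{cost}(p^0,\mathcal O)\le-4r+5\eta$.

If $r\le\eta$, apply Lemma B.3 to $(p^0,p^0)$ and return an offer of cost at most $\eta$. Otherwise, run the root learner with reference $p^0$. On a balanced challenge $p$, let $d=d(p,p^0)$, and let $\mathcal O,\mathcal O^0$ be the offers that Lemma B.3 gives for $(p,p^0)$.

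1. If $\mathrm{cost}(p,\mathcal O)\le-8d+\eta$, answer with $\mathcal O$.
2. Otherwise $\mathrm{cost}(p^0,\mathcal O^0)\le-8d+\eta$. If $d\ge r/2$, abandon this run and return $\mathcal O^0$.
3. If neither case applies, answer with the offer returned by $\mathrm{Search}(p,d)$.

By (3), all answers are good. A call with $r=\infty$ and any balanced $p^0$ never returns an offer, so it ends with a completed tree. Below that call, $r\le4$, and $r$ at least halves at each level. The recursion has depth $O(\ell)$ and branching at most $R$, and each block has $R^J$ leaves. The total time is $\exp(O(\ell^2))$. ∎

## C Proof of Theorem 3.1

### C.1 Parameters and modes

Let $\alpha_0$ be the power of two in $(\epsilon/8,\epsilon/4]$. Set
$$\Gamma=C+65,\qquad B=c_1\ell,\qquad W=4C\Gamma(B+1),\qquad L=6\Gamma W,$$
and let $J$ be the least integer with $2^J\ge8W/\alpha_0^2$. Choose the absolute constant $c_1$ so that $2(J+1)H^2e^{-B}\le\epsilon/16$. Each of $B,W,L,J$ is $O(\ell)$.

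Put $\eta=(\epsilon/(H\ell))^{c/2}$, so that the game is $\eta^2$-diffuse. We write $Y\lesssim Y'$ if $Y\le Y'+\eta(H\ell/\epsilon)^{O(1)}$, with an exponent independent of $c$. Values, safe actions and punishment policies are rounded to $O(\ell)$ bits, with values rounded toward zero. These errors are absorbed in $\lesssim$.

A *mode* is a triple $\nu=(\alpha_1,\alpha_2,\kappa)$, initially $(\alpha_0,\alpha_0,0)$. The moves change it as follows.

- $\mathrm{shift}_i$ halves $\alpha_i$, multiplies $\alpha_{-i}$ by 32, and sets $\kappa=0$.
- $\mathrm{test}_i$ is used only when $\kappa=0$. It halves both $\alpha_1$ and $\alpha_2$, and sets $\kappa=i$.

The label "stay" leaves the mode unchanged, and we set $\xi_i(\mathrm{stay})=0$. A *phase* is a run of steps ending with a move or at the horizon. The *allowance* of player $i$ is
$$\beta_i(\nu)=\begin{cases}2\alpha_i&\text{if }\kappa\ne i,\\ \Gamma\alpha_i&\text{if }\kappa=i.\end{cases}$$

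A mode is *terminal* if some $\alpha_i\ge2$. Two tests are never consecutive, so after $f$ moves $\alpha_1\alpha_2\ge2^{f-3}\alpha_0^2$, and always $\alpha_1\alpha_2\ge\alpha_0^2/4$. There are thus $O(\ell)$ phases and $O(\ell^2)$ reachable modes. In a nonterminal mode $\alpha_i\ge\alpha_0^2/8$, so the unit $u_i=\alpha_i/W$ satisfies $2^Ju_i\ge1$.

### C.2 Backward induction

We define values $V_{i,h}(s,\nu)$, with $V_{i,H+1}=0$. In a terminal mode, one player with $\alpha_i\ge2$ plays a fixed action, and the other plays a Markov best response. There $V$ is the value of this pair.

For nonterminal $\nu$ and a label $\tau$ leading to the mode $\tau\nu$, let
$$Q_i^\tau(\mathbf a)=R_{i,h}(s,\mathbf a)+\sum_{s'}\mathbb P_h(s'\mid s,\mathbf a)\,V_{i,h+1}(s',\tau\nu).$$
Apply Lemma B.1 with $U_i=Q_i^{\mathrm{stay}}/u_i$, the mode's $\kappa$, and the safe actions at $(h,s)$. For each move $\tau$, also compute a CCE of the matrix game $(Q_1^\tau,Q_2^\tau)$.

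A *draw* $\omega=(\omega^0,\dots,\omega^{J+1})$ consists of $J+2$ words of $O(\ell)$ bits. For $j\le J$, the word $\omega^j$ selects a child of the current node at depth $j$. The last word selects a label, giving weight 1 to stay and weight $q_\tau/W$ to each move. For a move, it also selects a joint action from that move's CCE. These choices are accurate to $\eta$ in total variation.

On stay, $x$ is the pair at the selected leaf. On a move, $x$ is the selected joint action, and we set $I_i^k=e=0$. From now on, $\mathbb E_\omega$ averages over a uniform draw. Define
$$V_{i,h}(s,\nu)=\mathbb E_\omega Q_i^\tau(x),\qquad g_i(a)=Q_i^\tau(a,x_{-i})-Q_i^\tau(x).$$
Given that the label is a move, the mean of $g_i(a)$ is nonpositive up to rounding, whatever the first $J+1$ words are.

**Scores.** Apply Lemma A.1(b) to each term $\chi(P_{-i}(y,b),P_{-i}(x_i,b))$ on the right sides of Lemma B.1(b) and (c). The resulting bounds are affine in $y$ and concave in the functions $\psi$. By the minimax theorem, one choice of these functions works for all $y$. Convex optimization finds it to accuracy $\eta$.

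For each leaf and each $j\in\{0,\dots,J\}$, this gives a *score* $\zeta_i^j(b,z)\le1$ with
$$\mathbb E_{z\sim P_{-i}(x_i,b)}\exp\big(\zeta_i^j(b,z)\big)\le1.\tag{4}$$
Here $j=0$ corresponds to (b), and $j\ge1$ corresponds to (c) at the leaf's ancestor of depth $j$. Round scores down to multiples of $\eta$, and set them to zero on moves. Let $\bar\zeta_i^j(a)$ be the mean score when $b\sim x_{-i}$ and $z\sim P_{-i}(a,b)$.

Multiply the inequalities of Lemma B.1 by $u_i\Pr[\mathrm{stay}]$, and drop the subscript $i$. For every action $a$, if $\kappa\ne i$, parts (a) and (b) give
$$\mathbb E_\omega\Big[g(a)+u\sum_{k\ge0}2^kI^k(a)+\alpha\xi(\tau)+\Gamma\alpha\mathbf 1\{\tau=\mathrm{test}_i\}-2C\Gamma u\,\bar\zeta^0(a)\Big]\lesssim0.\tag{5}$$
In every nonterminal mode, parts (c), (d) and (a) give, for $1\le j\le J$,
$$\mathbb E_\omega\Big[g(a)+u\sum_{k\ge j}2^kI^k(a)-ue-2C2^ju\,\bar\zeta^j(a)\ \Big|\ \omega^0,\dots,\omega^{j-1}\Big]\lesssim0,\tag{6}$$
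$$\mathbb E_\omega\big[ue-C\alpha\mathbf 1\{\tau\ne\mathrm{stay}\}\big]\lesssim0,\tag{7}$$
$$\mathbb E_\omega\big[g(x_i^\star)+\alpha\xi(\tau)\big]\lesssim0.\tag{8}$$

**Lemma C.1.** *In every mode, $v_{i,h}(s)\lesssim V_{i,h}(s,\nu)+\alpha_i$.*

*Proof.* In a terminal mode, either $\alpha_i\ge2$ or player $i$ best responds. Otherwise, use backward induction on $h$. The label $\tau$ changes $\alpha_i$ to at most $\alpha_i+\alpha_i\xi_i(\tau)$. Since $x_i^\star$ is safe,
$$v_{i,h}(s)\lesssim\mathbb E_\omega\big[Q_i^\tau(x_i^\star,x_{-i})+\alpha_i+\alpha_i\xi_i(\tau)\big].$$
Now apply (8). The errors add over at most $H$ steps. ∎

### C.3 The policies

Let
$$L'=3\ln n\,\big(18(L+2)+\ln(1/\eta)\big)=O(\ell^2).$$
Take Nisan's generator for width $\exp(O(\ell^2))$ and error $\eta e^{-L'}/(2J+4)$. Its seeds have $O(\ell^3)$ bits. An index $t$ consists of $J+2$ seeds for each possible phase number, so $T=\exp(O(\ell^5))$. The generator expands each seed into a table of $H$ words. We also fix a string $\pi_{h,s}$, called a *pad*, for each step and state. The pads are chosen in Lemma C.2.

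In a nonterminal mode, the policy $\sigma_i^{(t)}$ acts as follows at step $h$.

1. It forms the draw by taking entry $h$ of each of the current phase's tables and adding $\pi_{h,s_h}$ bitwise modulo 2.
2. It plays $a_i\sim x_i$, using private randomness, and observes $z_i$.
3. It updates $J+1$ *ledgers*, each zero at the start of the phase, by $Z^j\leftarrow\max\{0,Z^j+\zeta_{-i}^j(a_i,z_i)\}$.
4. If a ledger exceeds $B$, it raises an *alarm* and punishes the opponent for the rest of the episode. Otherwise it updates the mode according to the label.

In a terminal mode it plays as in Section C.2. The draws and modes depend only on $t$ and the states. Each $\sigma^{(t)}$ is therefore a product policy in the sense of Section 2.

### C.4 Properties of the tables

Call a set $\mathcal S'\subseteq\mathcal S$ *quiet* if it equals $\mathcal S$, or if it is the set of next states at which a given player raises no alarm, for some step, state, mode, draw, joint action and ledger values. There are $\exp(O(\ell^2))$ quiet sets, and they do not depend on the pads.

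For a player $i$ and a nonterminal mode $\nu$, consider the following two families of functions of the draw at $(h,s)$:
$$f_{h,s}=Q_i^\tau(x)-V_{i,h}(s,\nu)\qquad\text{and}\qquad f_{h,s}=u_ie-C\alpha_i\mathbf 1\{\tau\ne\mathrm{stay}\}.$$

**Lemma C.2** (No steering). *In time $\exp(O(\ell^2))$ one can find pads such that, for every such family, every quiet $\mathcal S'$, and all $h<H$, $s$, $\mathbf a$ and $\omega$,*
$$\Big|\sum_{s'\in\mathcal S'}\mathbb P_h(s'\mid s,\mathbf a)\big(f_{h+1,s'}(\omega\oplus\pi_{h+1,s'})-\mathbb E_\omega f_{h+1,s'}\big)\Big|\lesssim0.$$

*Proof.* For independent uniform pads, the summands are independent and have mean zero. We have $|f|\le\mathrm{poly}(\ell/\epsilon)$, and diffuseness gives $\sum_{s'}\mathbb P_h(s'\mid s,\mathbf a)^2\le\eta^2$. Hoeffding's inequality and a union bound over the $\exp(O(\ell^2))$ conditions give the bound $\eta\,\mathrm{poly}(\ell/\epsilon)$ with positive probability. The method of pessimistic estimators [Rag88] finds such pads deterministically. ∎

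Next, condition on everything that happened before a nonterminal phase begins at $(h_0,s_0)$ in mode $\nu$, with no alarm so far. The seeds of this phase are still uniform. Let player $i$ follow a deterministic deviation from that point, with actions $a_h$.

Let $Y_h^k$ be the sum of $I_i^k(a_{h'})$ over the earlier steps $h'$ of the phase, with each term rounded down to a multiple of $\eta$. Put $j_0=0$ if $\kappa\ne i$, and $j_0=1$ if $\kappa=i$. The deviator's *level* is
$$j_h=\min\{k\in\{j_0,\dots,J\}:Y_h^k<L\},$$
or $J+1$ if there is no such $k$. The level never decreases. Step $h\le H$ is *live* if $j_h\le J$ and the phase has so far had no move and no alarm by the opponent.

The next lemma says that a deviator at level $j$ cannot predict tables $j,\dots,J+1$.

**Lemma C.3** (Secrecy). *Fix $h$ and $j\le J$, and let $\mathcal E$ be the event that $h$ is live and $j_h=j$. Let $f(\mathbf z,\omega)\in[-1,1]$ depend on the deviator's history $\mathbf z$ at the start of step $h$ and on the table entries $\omega$ for that step. Suppose $f$ has mean zero over uniform $(\omega^j,\dots,\omega^{J+1})$ for all values of its other arguments. Then $|\mathbb E[\mathbf 1_{\mathcal E}f]|\le4\eta$.*

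*Proof.* Fix the tables numbered below $j$. On a live stay step with action $a$, the deviator's signal has law $P=P_i(a,x_{-i})$. Compare it with
$$\tilde P=\big(1-\tfrac1H\big)P_i(a,c^j_{-i})+\tfrac1H\,\mathrm{Unif},$$
where $\mathrm{Unif}$ is uniform on the at most $n^2$ possible signals. Then $P\le n^3\tilde P$ and $\chi(P,\tilde P)\le I_i^j(a)+1/H$. Moreover, $\tilde P$ does not depend on tables $j,\dots,J+1$.

For a history $\mathbf z$, let $\mathrm{Ref}(\mathbf z)$ be the product of the $\tilde P$-probabilities of its signals, so that $\sum_{\mathbf z}\mathrm{Ref}(\mathbf z)\le1$. Let $\Lambda$ be the product of the ratios $P/\tilde P$. Then
$$\mathbb E[\mathbf 1_{\mathcal E}f]=\sum_{\mathbf z}\mathrm{Ref}(\mathbf z)\,\mathbb E_{\rm tables}\big[\Lambda\cdot\Pr[\mathcal E\mid\mathbf z,\text{tables}]\cdot f\big].\tag{9}$$

Let $\theta=1/(3\ln n)$. By Lemma A.1(c), $\Lambda^\theta\exp(-18\sum\chi(P,\tilde P))$ is a supermartingale over the live stay steps. On $\mathcal E$ we have $Y_h^j<L$, so the sum in the exponent is at most $L+2$. Markov's inequality gives $\Pr[\mathcal E,\ \Lambda>e^{L'}]\le\eta$.

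Round each factor of $\Lambda$ down to a power of $1+\eta/H$, leaving zeros unchanged, and cap the product at $e^{L'}$. Call the result $\hat\Lambda$. Replacing $\Lambda$ by $\hat\Lambda$ changes (9) by at most $3\eta$.

Now fix $\mathbf z$. The quantity $e^{-L'}\hat\Lambda\Pr[\mathcal E\mid\mathbf z,\text{tables}]f$ is the expected output of a randomized program that reads the table entries in time order. The program stores the rounded likelihood ratio, the counters $Y^k$, and the opponent's ledgers. At a step with action $a$ and signal $z$, it samples the opponent's action $b$ with probability proportional to $x_{-i}(b)P_i(a,b)(z)$. This determines the opponent's signal and scores. The program outputs zero if a ratio vanishes or $\mathcal E$ fails, and outputs $e^{-L'}\hat\Lambda f$ otherwise.

Each of the $O(\ell)$ registers takes $2^{O(\ell)}$ values. For the likelihood ratio this holds because every nonzero factor lies in $[2^{-\mathrm{poly}(n/\epsilon)},n^3]$. The width is thus $\exp(O(\ell^2))$.

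If tables $j,\dots,J+1$ were uniform, the expected output would be zero. Replace them by generated tables one at a time. The expected output changes by at most $\eta e^{-L'}$ in total. Multiplying by $e^{L'}\mathrm{Ref}(\mathbf z)$ and summing over $\mathbf z$ contributes at most $\eta$. ∎

### C.5 The value of a deviation

**Lemma C.4.** *Suppose a phase begins at $(h_0,s_0)$ in mode $\nu$, with no earlier alarm. Even if player $i$ is told the entire past, its expected remaining reward under any deviation is $\lesssim V_{i,h_0}(s_0,\nu)+\beta_i(\nu)$.*

*Proof.* We use backward induction on $h_0$, with errors adding over the phases. The claim is clear in terminal modes. Otherwise, fix a deterministic deviation and drop the subscript $i$. Let $h^*$ be the first step that is not live, and let $j^*=j_{h^*}$.

From step $h^*$ on, the deviator earns $\lesssim V_{h^*}(s_{h^*},\nu_{h^*})+\Xi$, where we may take:

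- $\Xi=\beta(\nu_{h^*})$ after a move, by induction;
- $\Xi=\alpha$ after an alarm, by Lemma C.1;
- otherwise, $\Xi=2$ if $j^*=J+1$, and $\Xi=0$ if not, since the episode has ended.

All sums over $h$ below run over live steps. Telescoping the values shows that the deviator's advantage over $V_{h_0}(s_0,\nu)$ is
$$\lesssim\mathbb E\Big[\sum_hg(a_h)+\sum_h\big(Q^{\tau_h}(x)-V_h(s_h,\nu)\big)+\Xi\Big].$$

**Terms controlled by the pads.** For $h>h_0$, condition on the tables and on the history through the joint action at step $h-1$. The event that $h$ is live is then either impossible or of the form $\{s_h\in\mathcal S'\}$ for a quiet set $\mathcal S'$. The level $j_h$ is already determined. So Lemma C.2 applies. At $h=h_0$, the draw is within $\eta$ of uniform because the seeds are fresh.

It follows that the expectation of the second sum is $\lesssim0$. By (7), and because a phase contains at most one move, it also follows that
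$$\mathbb E\sum_{h:\,j_h\ge1}ue\lesssim C\alpha\Pr[j^*\ge1].\tag{10}$$

**Terms controlled by secrecy.** Apply Lemma C.3 to the brackets in (5) and (6), after centering and scaling them. It shows that (5) holds in expectation on live steps of level 0, and that (6) holds on live steps of level $j\ge1$. In these expectations we may replace $\bar\zeta^j(a_h)$ by the realized score.

Two bounds hold on every trajectory. First, the live steps of level $j$ form an interval, and no ledger exceeds $B$ before the last of them. Hence
$$\sum_{h:\,j_h=j}\zeta^j\le B+1.\tag{11}$$
Second, by the definition of the level,
$$\sum_{h:\,j_h\le k}I^k(a_h)\ge L\qquad\text{for }j_0\le k<j^*.\tag{12}$$

**Case $\kappa\ne i$.** Checking each move gives
$$\Xi\le\tfrac32\alpha+\sum_h\big(\alpha\xi(\tau_h)+\Gamma\alpha\mathbf 1\{\tau_h=\mathrm{test}_i\}\big)+2\cdot\mathbf 1\{j^*=J+1\}.$$
At level 0, the summands are covered by (5). At higher levels, they total at most $(64+\Gamma)\alpha$. Combine this with (6) and (10)–(12), and use $C+64+\Gamma\le2\Gamma$. The advantage is
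$$\lesssim\tfrac32\alpha+2C\Gamma u(B+1)+\mathbb E\Big[2\Gamma\alpha\mathbf 1\{j^*\ge1\}+2\cdot\mathbf 1\{j^*=J+1\}-\sum_{j=1}^{j^*}\big(\tfrac L2-2C(B+1)\big)2^ju\Big].$$
The first two terms sum to $2\alpha=\beta$. The bracket is never positive, because $L/2-2C(B+1)\ge2\Gamma W+1$, $Wu=\alpha$, and $2^{J+1}u\ge2$.

**Case $\kappa=i$.** The level starts at 1 and only shifts can occur, so $\Xi\le64\alpha+2\cdot\mathbf 1\{j^*=J+1\}$. By (6) and (10)–(12), the advantage is
$$\lesssim(64+C)\alpha+4Cu(B+1)+\mathbb E\Big[2\cdot\mathbf 1\{j^*=J+1\}-\sum_{j=2}^{j^*}\big(\tfrac L2-2C(B+1)\big)2^ju\Big].$$
The bracket is again nonpositive, and the remaining terms are at most $\Gamma\alpha=\beta$. ∎

### C.6 Completing the proof

Let $\bar V_i$ be the mean of $V_{i,1}(s_1,\nu)$ over the initial state, in the initial mode. By Lemma C.4, every deviation from the uniform mixture of the $\sigma^{(t)}$ earns $\lesssim\bar V_i+\epsilon/2$.

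Now let both players be honest, and first suppose they ignore alarms. The expected reward of player $i$ is $\bar V_i$ plus the expected sum of the terms $Q_i^{\tau_h}(x)-V_{i,h}(s_h,\nu_h)$. Each term has expectation $\lesssim0$ in absolute value. Within a phase this is Lemma C.2 with $\mathcal S'=\mathcal S$, and at the start of a phase it holds because the seeds are fresh.

An alarm requires the scores of some ledger to sum to more than $B$ over some interval of steps. By (4), Markov's inequality and a union bound, this has probability at most $2(J+1)H^2e^{-B}\le\epsilon/16$. Alarms therefore change the honest values by at most $\epsilon/8$.

The gain from any deviation is thus $\lesssim5\epsilon/8$, which is at most $\epsilon$ when $c$ is a large enough constant. The trees, scores, pads and circuits have size and construction time $\exp(O(\ell^2))$. Listing all $T$ policies takes time $\exp(O(\ell^5))$. ∎

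## D Proof of Theorem 4.1

Let $\delta=(\epsilon/(H\ell))^{c'}$, $\epsilon_1=\epsilon/(100n^2)$, and $\epsilon_2=\min\{\delta,\epsilon_1^2/8\}$. The players break all ties by the same rule.

**Exploration.** We follow R-max [BT02]. Call $(h,s,\mathbf a)$ *known* once it has been visited $k$ times, for a suitable power of two $k=\mathrm{poly}(n/\epsilon)$. Estimate its kernel from those visits. In each episode, the players follow the deterministic joint Markov policy that maximizes the estimated probability of reaching an unknown triple. Both see the states, so both can compute this policy and know the joint actions. They stop when the maximum falls below $\epsilon_2$.

With high probability, all estimates are within $\epsilon_2/(2H)$ in total variation. Each exploration episode then reaches an unknown triple with probability at least $\epsilon_2/2$. Thus, with probability at least $1-\epsilon/2$, the estimates are accurate and exploration ends within $\mathrm{poly}(n/\epsilon)$ episodes.

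Let $\hat{\mathcal G}$ have the estimated kernels and true rewards on known triples, and a fixed $2\delta$-diffuse kernel and zero rewards elsewhere. It is $2\delta$-diffuse. Under any pair of policies, the laws of the trajectory in $\mathcal G$ and $\hat{\mathcal G}$ are within $2\epsilon_2$ in total variation. Each player knows all of $\hat{\mathcal G}$ except the opponent's rewards.

**Exchange.** Say that player $i$ *hears* the opponent if, in $\hat{\mathcal G}$, some $(h,s)$ can be reached with probability at least $\epsilon_1$ and has actions $a,b,b'$ for which $P_i(a,b)$ and $P_i(a,b')$ differ by at least $\epsilon_1$ in total variation. Player $i$ can check this alone.

To send one bit to $i$, the players go through all tuples $(h,s,a,b,b')$, spending $\mathrm{poly}(n/\epsilon)$ episodes on each. They follow the joint policy most likely to reach $(h,s)$ in $\hat{\mathcal G}$. There, $i$ plays $a$, and the opponent plays $b$ or $b'$ according to the bit. If $i$ hears the opponent, it knows an observable event whose two probabilities in $\hat{\mathcal G}$ differ by at least $\epsilon_1^2$. The true probabilities are within $\epsilon_1^2/4$ of these, so $i$ can decode the bit.

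Each player sends its reward table in this way. With probability at least $1-\epsilon/2$, every player who hears the opponent learns all of $\hat{\mathcal G}$. In particular, it learns whether the opponent hears it.

**Play.** There are three cases.

- A player who does not hear the opponent plays an optimal Markov policy in $\hat{\mathcal G}$ against a fixed constant action. Coupling the signals step by step shows that the opponent's policy changes the law of this player's trajectory by at most $H(|\mathcal S|+1)\epsilon_1$. So this policy is an $\epsilon/4$-best response to every policy.
- A player who hears but is not heard computes the opponent's policy from the first case and plays a best response in $\hat{\mathcal G}$.
- If both hear, each applies Theorem 3.1 to $\hat{\mathcal G}$ with accuracy $\epsilon/4$, which is allowed when $c'$ is large enough. They cycle through the resulting policies.

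In every case, the average regret in $\mathcal G$ over complete cycles is at most $\epsilon/4+8\epsilon_2\le\epsilon/2$. Exploration, exchange and one incomplete cycle add $\exp(O(\ell^5))$ to the regret. This is at most $\epsilon T/2$ for all $T\ge T_0$. ∎
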